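\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\Om}{\Omega}\newcommand{\bd}{\partial\Omega}\newcommand{\dn}{\partial_n}
\newcommand{\C}{\mathbb C}\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}\newcommand{\dd}{\,\mathrm d}
\newcommand{\ad}{\operatorname{ad}}\newcommand{\cU}{\mathcal U}
\newcommand{\bD}{\bar D}\newcommand{\bW}{\bar W}\newcommand{\bn}{\bar\nabla}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\title{\textsc{Closing the Global Relation for semilinear elliptic equations in the plane, with and without integrability}}
\author{Claude}
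\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}\noindent
The Global Relation (GR) of the Fokas method couples the Dirichlet and Neumann traces of a solution. For $-\Delta u+R(u)=F$ it also contains the interior values of $u$, and it is commonly held that these can be removed only if the equation is integrable. We show that in the plane this is false as stated, and we prove a precise version that is true. First, for all entire $R$ and $F$ we construct a GR that involves the traces alone. Data of any size that satisfy it are the traces of a solution, which is recovered by a Cauchy integral. Conversely, every solution obeying an explicit size condition satisfies it. Second, for $F=0$ we classify the relations obtained by integrating finitely many ODEs along the boundary. These include all Lax pairs and nonlinear pseudopotentials, of any dimension and differential order, with or without a spectral parameter. Unless the equation is linear or of Liouville, sinh-Gordon or Tzitz\'eica type, all of them reduce to the three Noether identities of the Euclidean group, and together they have rank at most three at every solution. In the excepted cases their rank is infinite.
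\end{abstract}

\section{Introduction}\label{sec:intro}

The Fokas method \cite{fokas1997,fokas2001} determines the missing boundary values of a problem from the Global Relation (GR), a family of identities between the traces of the solution. Its usefulness rests on the fact that the GR is \emph{closed}: no interior values appear in it. For linear elliptic equations on convex polygons, the GR is also known to characterize the traces \cite{ashton2012}. For integrable nonlinear equations, such as the elliptic sine-Gordon equation, a closed GR is obtained by integrating the Lax pair along the boundary \cite{flp2013}.

For a general reaction $R$, Green's identity leaves the volume term $\int_\Om\varphi R(u)$. Georgiou, Shukla, Fokas and Karniadakis \cite{fokasnets} name this term as the reason why the method has not reached non-integrable equations, and regard it as impossible to remove analytically. Their FokasNets evaluate it with a neural network, so the computed traces inherit an error from the interior approximation. This raises two questions. Is a closed GR really impossible for an equation such as $\Delta u=u^3$? If it is possible, what does integrability add?

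Our answer to the first question uses complex characteristics. Lewy \cite{lewy1929} turned analytic elliptic equations into hyperbolic ones in the complex domain. Vekua \cite{vekua}, Garabedian \cite{garabedian} and Colton \cite{colton} developed this idea into representation formulas and solutions of the Cauchy problem for analytic data. We pose the hyperbolic problem on $\bd\times\bd$, where it is well posed for non-analytic data, and extract a GR from it.

The second question leads to the theory of prolongations \cite{we1975}, or coverings \cite{kv1989}. Zhiber and Shabat \cite{zs1979} found the equations $u_{z\bar z}=f(u)$ that have higher \emph{local} symmetries, and Fox and Goertsches \cite{fg2011} studied their local conservation laws. Lax pairs are nonlocal objects and are not covered by these results. For this class they have been studied under an ansatz of low differential order, see e.g.\ \cite{shadwick,finley}. Igonin \cite{igonin} and Igonin and Manno \cite{im} treat coverings of arbitrary order for evolution equations. We know of no earlier classification of coverings of arbitrary order and dimension for $u_{z\bar z}=f(u)$.

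The contributions of this work are the following.
\begin{enumerate}
\item We construct a closed GR on any bounded convex planar domain, for all entire $R$ and $F$ (Theorem~\ref{thm:closure}). It is a sufficient condition for solvability for data of any size. It is a necessary condition under an explicit size restriction, which cannot be dropped altogether.
\item We prove that if $R$ is not on the Zhiber--Shabat list, then every finite-dimensional covering of $\Delta u=R(u)$ becomes trivial, near a generic point, once three Noether potentials are adjoined (Theorem~\ref{thm:coverings}). Thus a single Lax pair that does not reduce to these potentials forces integrability.
\item We deduce that the closed GRs given by finitely many ODEs have, all together, rank at most three for a non-integrable equation (Theorem~\ref{thm:rank}). For an integrable equation their rank is infinite (Proposition~\ref{prop:integrable}).
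\end{enumerate}

The proof of the second result borrows several ideas. The field $C$ of Section~\ref{sec:lifts} is a form of Marvan's characteristic element \cite{marvan}. The reduction of order by central extensions parallels \cite{igonin}. The link between integrability and the growth of contragredient Lie algebras is due to Leznov, Smirnov and Shabat \cite{lss}, and the semisimple case of our growth argument is a variant of an argument of Kac \cite{kac1968}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:closed} constructs the closed GR, and Section~\ref{sec:finite} proves the classification. The integrable cases are treated in Section~\ref{sec:constructions}.

\section{Problem setting and preliminaries}\label{sec:prelim}

Let $\Om\subset\R^2\cong\C$ be a bounded convex domain of diameter $\ell$, and put $z=x_1+\ii x_2$. Let $z(s)$, $0\le s\le L$, be the counterclockwise arclength parametrization of $\bd$, and let $z_0=z(0)$. We consider:
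\begin{equation}\label{eq:pde}
 -\Delta u+R(u)=F\quad\text{in }\Om,
\end{equation}
with $R$ and $F$ real-analytic. In Section~\ref{sec:closed} they are assumed to be entire. In Sections~\ref{sec:coverings}, \ref{sec:finite} and \ref{sec:constructions} we take $F=0$, and $R$ need only be analytic on an interval. Equation \eqref{eq:pde} can be written as:
\[
 u_{z\bar z}=f(z,\bar z,u),\qquad
 f(z,\zeta,v):=\tfrac14\Bigl[R(v)-F\Bigl(\frac{z+\zeta}2,\frac{z-\zeta}{2\ii}\Bigr)\Bigr].
\]

\subsection{Solutions and traces}

Let $E^1(\Om)$ be the Hardy--Smirnov space, i.e., the holomorphic functions in $\Om$ whose nontangential maximal function is integrable on $\bd$. We use the following classical facts \cite[Ch.~10]{duren}, \cite{kenig}. Each $b\in E^1(\Om)$ has nontangential limits almost everywhere. Its primitives are continuous on $\overline\Om$ and absolutely continuous on $\bd$, with $s$-derivative $b(z(s))z'(s)$. A function $b\in L^1(\bd)$ is the boundary function of an element of $E^1(\Om)$ if and only if:
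\begin{equation}\label{eq:moments}
 \oint_{\bd}z^mb\dd z=0,\qquad m=0,1,2,\ldots
\end{equation}

By a \emph{solution} we mean a real $u\in C(\overline\Om)\cap C^2(\Om)$ satisfying \eqref{eq:pde}, such that the nontangential maximal function of $\nabla u$ is integrable. This class allows the square-root singularities of mixed problems. Solutions are real-analytic in $\Om$. Since $u_{z\bar z}$ is bounded, $u_z$ is the sum of a continuous function and an element of $E^1(\Om)$. Hence $g=u|_{\bd}$ is absolutely continuous, $w=\dn u\in L^1(\bd)$ exists, and:
\begin{equation}\label{eq:uz}
 u_z\,z'=\tfrac12(g'+\ii w)\quad\text{a.e.\ on }\bd .
\end{equation}

\subsection{Coverings and finite closures}\label{sec:coverings}

Let $F=0$, so that $f=R/4$ depends on $u$ only. We treat $z,\bar z$, $u=u_0=\bar u_0$, $u_j=\partial_z^ju$ and $\bar u_j=\partial_{\bar z}^ju$ as independent complex variables, the \emph{jet variables}. All functions are holomorphic and depend on finitely many variables. A bar on an operator or a field denotes its counterpart under the exchange of $(z,u_j)$ with $(\bar z,\bar u_j)$, and every statement has such a counterpart.

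\begin{definition}[Covering]\label{def:covering}
Let $A,B$ be $\C^N$-valued functions of the jet variables and of $\mu\in\C^N$, defined on a connected open set. Put:
\[
 D=\partial_z+\sum_{j\ge0}u_{j+1}\partial_{u_j}+\sum_{j\ge1}\bD^{j-1}(f)\,\partial_{\bar u_j}+A\cdot\partial_\mu,\qquad
 \bD=\partial_{\bar z}+\sum_{j\ge0}\bar u_{j+1}\partial_{\bar u_j}+\sum_{j\ge1}D^{j-1}(f)\,\partial_{u_j}+B\cdot\partial_\mu .
\]
The system
\begin{equation}\label{eq:covering}
 \mathrm d\mu=A\dd z+B\dd\bar z
\end{equation}
is an $N$-dimensional \emph{covering} if $[D,\bD]=0$.
\end{definition}

We write $\mathrm dG=DG\dd z+\bD G\dd\bar z$, and call $G$ a \emph{first integral} if $\mathrm dG=0$. A form $\omega=A\dd z+B\dd\bar z$ is \emph{closed}, or a conservation law, if $\bD A=DB$. It is \emph{exact} if $\omega=\mathrm dG$. A Lax pair is a covering that is linear in $\mu$.

Suppose that $\bd$, $g$ and $w$ are smooth. Then \eqref{eq:uz}, the recursion $u_{j+1}z'=\mathrm du_j/\mathrm ds-\bar z'D^{j-1}f$ and their conjugates assign values to all jet variables along $\bd$, whether or not $(g,w)$ come from a solution. So \eqref{eq:covering} becomes a system of $N$ ODEs driven by the traces.

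\begin{definition}[Finite closure]\label{def:finite}
The \emph{finite closure} defined by a covering and an initial value $\mu_0$ is the relation:
\[
 r(g,w):=\mu(L)-\mu_0=0,
\]
where $\mu(s)$ solves \eqref{eq:covering} along $\bd$ with $\mu(0)=\mu_0$. It \emph{applies} to a solution $u\in C^\infty(\overline\Om)$ if, for this $u$, \eqref{eq:covering} has a solution on all of $\overline\Om$ with $\mu(z_0)=\mu_0$. In that case $r$ vanishes at the traces of $u$.
\end{definition}

The condition $[D,\bD]=0$ is exactly what is needed for $r$ to vanish for all solutions on all small domains, since on a small disk the leading term of $r$ is a multiple of the area times $[D,\bD]\mu$.

\begin{remark}[Example: the Noether covering]\label{rem:noether}
Let $\Phi'=f$. For every $f$, the forms:
\[
 \omega_1=\tfrac12u_1^2\dd z+\Phi\dd\bar z,\qquad
 \omega_2=\Phi\dd z+\tfrac12\bar u_1^2\dd\bar z,\qquad
 \omega_3=z\,\omega_1+\bar z\,\omega_2
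\]
are closed. They express invariance under translations and rotations. We call the system $\mathrm d\sigma_i=\omega_i$, $i=1,2,3$, the \emph{Noether covering}.
\end{remark}

We say that $f$, or $R$, is \emph{of integrable type} if, for some $a,b,\lambda\in\C$:
\begin{equation}\label{eq:list}
 f=au+b,\qquad\text{or}\qquad f=ae^{\lambda u}+be^{-\lambda u},\qquad\text{or}\qquad f=ae^{\lambda u}+be^{-2\lambda u}.
\end{equation}
These are the linear, Liouville, sine-Gordon, sinh-Gordon and Tzitz\'eica equations.

\begin{theorem}[Zhiber and Shabat \cite{zs1979}]\label{thm:zs}
Suppose that a polynomial $P(u_1,\ldots,u_n)$ with constant coefficients, $n\ge2$ and $\partial_{u_n}P\ne0$ satisfies $D\bD P=f'(u)P$. Then $f$ is of integrable type.
\end{theorem}

\section{A closed Global Relation for general reactions}\label{sec:closed}

In this section $R$ and $F$ are entire. Let $g$ be any real absolutely continuous function on $\bd$, and let $w\in L^1(\bd)$ be real. For a function $U$ on $[0,L]^2$, we abbreviate:
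\[
 f_U(s,t):=f\bigl(z(s),\bar z(t),U(s,t)\bigr)\,z'(s)\,\bar z'(t).
\]

\begin{definition}[Boundary field and closed residual]\label{def:field}
The \emph{boundary field} of $(g,w)$ is the continuous solution on $[0,L]^2$, if there is one, of the Volterra equation:
\begin{equation}\label{eq:volterra}
 U(s,t)=g(t)+\frac12\int_t^s(g'+\ii w)\dd\sigma-\int_t^s\!\!\int_t^\sigma f_U(\sigma,\tau)\dd\tau\dd\sigma .
\end{equation}
The \emph{closed residual} is the entire function:
\begin{equation}\label{eq:rho}
 \rho(k):=\int_0^Le^{-\ii kz(s)}\Bigl[\tfrac12(g'+\ii w)(s)-\int_0^sf_U(s,\tau)\dd\tau\Bigr]\dd s,\qquad k\in\C .
\end{equation}
\end{definition}

Equation \eqref{eq:volterra} is the wave equation $U_{st}=f_U$ with Cauchy data on the diagonal. It has at most one continuous solution. Since $\overline{U(t,s)}$ also solves it, $U(s,t)=\overline{U(t,s)}$. Differentiating \eqref{eq:volterra}, and integrating again, gives:
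\begin{align}
 U_s(s,t)&=\tfrac12(g'+\ii w)(s)-\int_t^sf_U(s,\tau)\dd\tau,\label{eq:Us}\\
 U(s,t)&=U(s,0)+U(0,t)-U(0,0)+\int_0^t\!\!\int_0^sf_U(\sigma,\tau)\dd\sigma\dd\tau.\label{eq:goursat}
\end{align}
In particular, $U$ determines $(g,w)$, and the bracket in \eqref{eq:rho} equals $U_s(s,0)$.

\begin{remark}[Comparison with the classical relations]
For the Laplace equation, $\rho(k)=\oint e^{-\ii kz}u_z\dd z$, which is the GR of \cite{fokas2001}. In general, $\rho$ is computed in a single sweep around $\bd$, as for a Lax pair. The difference is that the state carried at position $s$ is the function $U(s,\cdot)$ on $[0,s]$, instead of a finite matrix.
\end{remark}

Let $\Om^*$ denote the complex conjugate of $\Om$.

\begin{lemma}[Restriction to the boundary]\label{lem:restriction}
Let $\cU(z,\zeta)$ be holomorphic on $\Om\times\Om^*$, continuous on its closure and real for $\zeta=\bar z$. Suppose that $\cU_{z\zeta}=f(z,\zeta,\cU)$ and that $b:=\cU_z(\cdot,\bar z_0)\in E^1(\Om)$. Then $u(z):=\cU(z,\bar z)$ is a solution, its traces have the boundary field $U(s,t)=\cU(z(s),\bar z(t))$, and $\rho\equiv0$.
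\end{lemma}

\begin{proof}
We have $\cU_z(z,\zeta)=b(z)+\int_{\bar z_0}^\zeta f(z,\eta,\cU(z,\eta))\dd\eta$. The integral is continuous up to the boundary, and for $\zeta\in\partial\Om^*$ it may be taken along $\partial\Om^*$. Hence $u$ is a solution, and:
\[
 U_s(s,t)=b(z(s))z'(s)+\int_0^tf_U(s,\tau)\dd\tau,\qquad
 u_z\,z'=b(z(s))z'(s)+\int_0^sf_U(s,\tau)\dd\tau .
\]
Subtracting and using \eqref{eq:uz} gives \eqref{eq:Us}. Since $U(t,t)=g(t)$, this integrates to \eqref{eq:volterra}. Finally, $\rho(k)=\oint e^{-\ii kz}b\dd z=0$ by \eqref{eq:moments}.
\end{proof}

We measure the size of a solution by the following quantity, in which the integral is taken along a segment:
\[
 K(u):=\sup_{z_1,z_2\in\Om}\Bigl|u(z_2)+\int_{z_2}^{z_1}u_z\dd z\Bigr|\le\|u\|_\infty+\tfrac\ell2\|\nabla u\|_\infty .
\]

\begin{theorem}[Closed Global Relation]\label{thm:closure}
Let $R$ and $F$ be entire.
\begin{enumerate}[label=(\roman*)]
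\item Suppose that $(g,w)$ has a boundary field and that $\rho\equiv0$. Then $(g,w)$ are the traces of the solution:
\begin{equation}\label{eq:cauchy}
 u(z)=\frac1{4\pi^2}\int_0^L\!\!\int_0^L\frac{U(s,t)\,z'(s)\,\bar z'(t)}{(z(s)-z)(\bar z(t)-\bar z)}\dd s\dd t .
\end{equation}
\item Conversely, let $u$ be a solution with $K(u)<\infty$ such that, for some $\delta>0$:
\begin{equation}\label{eq:size}
 \ell^2\sup\bigl\{|f(z,\zeta,v)|:\ z\in\Om,\ \zeta\in\Om^*,\ |v|\le K(u)+\delta\bigr\}<2\delta .
\end{equation}
Then its traces have a boundary field, and $\rho\equiv0$.
\end{enumerate}
For $\Delta u=u^3$, condition \eqref{eq:size} holds whenever $\ell K(u)\le1$.
\end{theorem}

\begin{proof}
(i) The Taylor coefficients of $\rho$ show that $U_s(s,0)/z'(s)$ satisfies \eqref{eq:moments}. It is therefore the boundary function of some $b\in E^1(\Om)$, and $U(\cdot,0)$ is the boundary function of a primitive of $b$.

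Let $\mathcal A\subset C[0,L]$ be the closed subspace of boundary values of functions that are holomorphic in $\Om$ and continuous on $\overline\Om$. We read \eqref{eq:goursat} as a Volterra equation for the curve $t\mapsto U(\cdot,t)$ in $C[0,L]$. Its free term $U(\cdot,0)+U(0,t)-U(0,0)$ lies in $\mathcal A$. Its nonlinearity at time $\tau$ is the map:
\[
 h\longmapsto\bar z'(\tau)\int_0^{\,\cdot}f\bigl(z(\sigma),\bar z(\tau),h(\sigma)\bigr)z'(\sigma)\dd\sigma .
\]
This map is Lipschitz on bounded sets, uniformly in $\tau$. It sends $\mathcal A$ into $\mathcal A$, because $f$ is entire and $\Om$ is convex.

Suppose that $U(\cdot,t)\in\mathcal A$ for $t\le t_1$. Picard iteration in $\mathcal A$, together with uniqueness in $C[0,L]$, shows that this persists slightly beyond $t_1$. Since $\mathcal A$ is closed, $U(\cdot,t)\in\mathcal A$ for all $t$. By symmetry, $\overline{U(s,\cdot)}\in\mathcal A$ for all $s$.

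Thus $U$ is a continuous function on $\bd\times\bd$. Its harmonic extension in both variables is continuous on $\overline\Om\times\overline\Om$, holomorphic in the first variable and antiholomorphic in the second. Write it as $\cU(z_1,\bar z_2)$. It is real for $z_1=z_2$, by the symmetry of $U$. By \eqref{eq:goursat}, the identity:
\[
 \cU(z,\zeta)=\cU(z,\bar z_0)+\cU(z_0,\zeta)-\cU(z_0,\bar z_0)+\int_{\bar z_0}^\zeta\!\int_{z_0}^zf(\xi,\eta,\cU(\xi,\eta))\dd\xi\dd\eta
\]
holds on $\bd\times\partial\Om^*$. By the maximum principle it holds everywhere. Lemma~\ref{lem:restriction} now gives a solution whose boundary field is $U$, so its traces are $(g,w)$. Cauchy's formula in each variable gives \eqref{eq:cauchy}.

(ii) For $z_1,z_2\in\Om$ let $\gamma(s)=z_2+s(z_1-z_2)$. On the triangle $0\le t\le s\le1$, consider:
\[
 V(s,t)=u(\gamma(t))+\int_{\gamma(t)}^{\gamma(s)}u_z\dd z
 -|z_1-z_2|^2\int_t^s\!\!\int_t^\sigma f\bigl(\gamma(\sigma),\bar\gamma(\tau),V(\sigma,\tau)\bigr)\dd\tau\dd\sigma .
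\]
Compose the last argument of $f$ with the radial retraction onto $\{|v|\le K(u)+\delta\}$. The modified equation is globally Lipschitz and has a solution. By \eqref{eq:size} the double integral term is smaller than $\delta$, so the retraction is inactive. Hence the original equation has a unique solution, and $|V|\le K(u)+\delta$.

The linearization of the equation in $V$ is the identity plus a Volterra operator, and so it is invertible. By the analytic implicit function theorem, $\cU(z_1,\bar z_2):=V(1,0)$ is real-analytic in $(z_1,z_2)\in\Om\times\Om$. When $z_1$ and $z_2$ are both near a given point, the local complexification $\tilde u$ of $u$ provides the solution $V(s,t)=\tilde u(\gamma(s),\bar\gamma(t))$, so $\cU=\tilde u$ there. By analytic continuation, $\cU$ is holomorphic and satisfies $\cU_{z\zeta}=f(z,\zeta,\cU)$ on all of $\Om\times\Om^*$.

Since $\cU_{z\zeta}$ is bounded, $\cU(z,\zeta)=a_1(z)+\overline{a_2(\bar\zeta)}+{}$(a Lipschitz function), with $a_1,a_2$ holomorphic in $\Om$. Both $a_1'$ and $a_2'$ differ from $u_z$ by bounded functions, so they lie in $E^1(\Om)$. Hence $\cU$ extends continuously to the closure, and Lemma~\ref{lem:restriction} applies.

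For $f=u^3/4$ and $K=K(u)>0$, take $\delta=K/2$. Then \eqref{eq:size} reads $\ell^2K^2<32/27$. For $K=0$, any small $\delta$ works.
\end{proof}

For the mixed problem, $g=g_D$ is prescribed on $\Gamma_D$ and $w=w_N$ on $\Gamma_N=\bd\setminus\Gamma_D$. Following the terminology of \cite{fokasnets}, we call a pair $(g,w)$ that extends these data and has $\rho\equiv0$ a \emph{completion}. Here it involves no approximation of $u$ in the interior.

\begin{corollary}[Completion of the missing traces]\label{cor:completion}
Let $R$ be nondecreasing on $\R$, and let $\Gamma_D$ have positive length. Then there is at most one completion. If the mixed problem has a solution satisfying \eqref{eq:size}, the completion exists and consists of the traces of that solution.
\end{corollary}

\begin{proof}
Existence is Theorem~\ref{thm:closure}(ii). By part (i), two completions give two solutions $u,\tilde u$ of the mixed problem. Put $v=u-\tilde u$, and apply Green's identity on shrunken copies of $\Om$. By dominated convergence:
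\[
 \int_\Om|\nabla v|^2+\int_\Om\bigl(R(u)-R(\tilde u)\bigr)v=\oint_{\bd}v\,\dn v\dd s=0 .
\]
So $v$ is constant, and it vanishes on $\Gamma_D$.
\end{proof}

\begin{remark}[The size condition]
Some restriction is needed in Theorem~\ref{thm:closure}(ii). The function $u=-2\log(1+|z|^2)$ solves $\Delta u=-8e^u$. On the disk $|z|<a$, its boundary field is the continuous branch of $-2\log(1+a^2e^{\ii(s-t)/a})$. This blows up for $a=1$, and for $a>1$ it gives $\rho(0)=-4\pi\ii$. On the other hand, a solution with $K(u)<\infty$ satisfies \eqref{eq:size} on all sufficiently small convex subdomains. Large solutions can therefore be treated by subdividing $\Om$ with virtual sides, as in \cite{cff2018}.
\end{remark}

\section{Finite closures and integrability}\label{sec:finite}

We now show that, unless $R$ is of integrable type, the infinite-dimensional state of Section~\ref{sec:closed} cannot be replaced by a finite one. Throughout, $F=0$. Apart from Lemma~\ref{lem:linearization} and Theorem~\ref{thm:rank}, the arguments are local, and we pass freely to smaller nonempty open sets.

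\subsection{Canonical lifts and linearization}\label{sec:lifts}

Fix a covering. A vector field is \emph{vertical} if it has only $\partial_\mu$ components. The operators $\nabla=[D,\cdot\,]$ and $\bn=[\bD,\cdot\,]$ commute and preserve vertical fields. We call a vertical field \emph{parallel} if both annihilate it.

Choose $n_0\ge1$ such that $A$ and $B$ do not depend on $u_j,\bar u_j$ for $j\ge n_0$, and define:
\[
 W_j:=\partial_{u_j}\quad(j\ge n_0),\qquad W_{j-1}:=-\nabla W_j\quad(j\ge1).
\]
The two rules are consistent, and $W_j-\partial_{u_j}$ is vertical. Hence the following fields are vertical:
\[
 C:=W_0-\bW_0,\qquad \kappa_{jk}:=[W_j,W_k],\qquad \bar\kappa_{jk}:=[\bW_j,\bW_k].
\]
Only finitely many $\kappa_{jk}$ are nonzero.

These fields are natural. Indeed, consider a map between coverings that fixes the jet variables and intertwines the fields $D$ and $\bD$. It depends on finitely many jet variables, so it intertwines $\partial_{u_j}$ for large $j$, and hence all $W_j$. In particular, the $W_j$ do not depend on the choice of the coordinates $\mu$.

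For the Noether covering, write $\partial_i=\partial_{\sigma_i}$. A direct computation gives $\kappa_{jk}=0$ for $j+k\ge2$, and:
\begin{equation}\label{eq:noether-fields}
 \kappa_{10}=\partial_1+z\,\partial_3,\qquad \bar\kappa_{10}=\partial_2+\bar z\,\partial_3,\qquad C=u_1\kappa_{10}-\bar u_1\bar\kappa_{10}.
\end{equation}

\begin{lemma}[Commutation relations]\label{lem:commutation}
Let $c_{ji}:=\partial_{u_j}D^{i-1}f$. For $j,k\ge0$:
\begin{enumerate}[label=(\alph*)]
\item $\bn W_j=-\sum_{i>j}c_{ji}W_i$;
\item $[W_j,\bW_k]=0$, and hence $[W_j,C]=\kappa_{j0}$;
\item $\bn\kappa_{jk}=-\sum_{i>j}c_{ji}\kappa_{ik}-\sum_{i>k}c_{ki}\kappa_{ji}$;
\item $\nabla\bn C=f'(u)\,C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is immediate for $j\ge n_0$. If it holds for some $j\ge1$, applying $\nabla$ shows that $\bn W_{j-1}$ is a combination of the $W_i$ with $i\ge j$. The coefficients are then read off from the $\partial_{u_i}$ components.

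(b) This is clear for $j,k\ge n_0$. Suppose that $\bW_k$, with $k\ge1$, commutes with all $W_j$, $j\ge n_0$. Then for such $j$ we have $[W_j,\bW_{k-1}]=[\bn W_j,\bW_k]=0$ by (a), because $c_{ji}$ depends on neither $\bar u_k$ nor $\mu$. This proves (b) for $j\ge n_0$ and all $k\ge0$. Next, suppose that $W_j$, with $j\ge1$, commutes with all $\bW_k$. Then $[W_{j-1},\bW_k]=[W_j,\nabla\bW_k]=0$ in the same way.

(c) Apply (a) and the Jacobi identity. The terms containing derivatives of the $c_{ji}$ form a combination of the $W_i$, $i\ge1$. This combination must be vertical, so it is zero.

(d) We have $c_{0i}=D^{i-1}f'$, so (a) gives:
\[
 \nabla\bn W_0=\sum_{i\ge1}\bigl(D^{i-1}(f')\,W_{i-1}-D^i(f')\,W_i\bigr)=f'W_0 .
\]
The same holds for $\bW_0$.
\end{proof}

Suppose that a finite closure applies to $u$, and let $\mu$ be the corresponding solution of \eqref{eq:covering} on $\overline\Om$. Since $\nabla$ and $\bn$ commute, any covector on $\C^N$ is the value at $z_0$ of a \emph{parallel covector} $p$ along $(u,\mu)$. This means that $\mathrm d\langle p,V\rangle=\langle p,\nabla V\rangle\dd z+\langle p,\bn V\rangle\dd\bar z$ for every vertical field $V$.

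\begin{lemma}[Linearization of a finite closure]\label{lem:linearization}
The function $\varphi:=\langle p,C\rangle$ satisfies $\Delta\varphi=R'(u)\varphi$. The derivative of $r$ at the traces of $u$ is given by:
\begin{equation}\label{eq:linearization}
 \langle p(z_0),\delta r\rangle=\frac\ii2\oint_{\bd}\bigl(\varphi\,\delta w-\delta g\,\dn\varphi\bigr)\dd s .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:commutation}(d). The jet variables and $\mu(s)$ form an integral curve of $z'D+\bar z'\bD$. Write its variation as:
\[
 \eta+\sum_{j\ge1}\delta u_j\,W_j+\sum_{j\ge0}\delta\bar u_j\,\bW_j,
\]
with $\eta$ vertical and $\delta\bar u_0=\delta g$. Its Lie derivative along the curve is zero.

We reduce this equation modulo the fields $W_j$ ($j\ge1$) and $\bW_j$ ($j\ge0$). By Lemma~\ref{lem:commutation}(a), their only derivatives that survive are $\nabla W_1\equiv-C$ and $\bn\bW_0\equiv-\bn C$. Therefore:
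\[
 \frac{\mathrm d}{\mathrm ds}\langle p,\eta\rangle=\varphi\,\delta u_1\,z'+\delta g\,\varphi_{\bar z}\,\bar z'
 =\frac12\frac{\mathrm d}{\mathrm ds}(\varphi\,\delta g)+\frac\ii2\bigl(\varphi\,\delta w-\delta g\,\dn\varphi\bigr).
\]
The curve is closed, the $\delta u_j$ and $\delta\bar u_j$ are periodic, and $\delta\mu(0)=0$. Hence $\eta(L)-\eta(0)=\delta r$, and integration gives \eqref{eq:linearization}.
\end{proof}

Thus the linearization of any finite closure is a classical GR, and $C$ generates its test functions.

\subsection{Coverings of order zero}\label{sec:zero}

We say that a covering has \emph{order zero} if all $\kappa_{jk}$ and $\bar\kappa_{jk}$ vanish. This case rests on the following statement, which uses the finite dimension of the covering.

\begin{proposition}[Algebraic obstruction]\label{prop:algebra}
Let $X$, $H$ and $Y(u)$ be holomorphic vector fields on a domain in $\C^n$, with $Y$ depending holomorphically on a parameter $u$. Suppose that:
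\begin{equation}\label{eq:XYH}
 \partial_uY=-[H,Y],\qquad [X,Y]=f(u)H .
\end{equation}
If $H\not\equiv0$, then $f$ is of integrable type.
\end{proposition}

\begin{proof}
\emph{Step 1: a bound on the rank.}
Let $\mathfrak g_+$ and $\mathfrak g_-$ be $\ad_H$-invariant linear spaces of vector fields with $[\mathfrak g_+,\mathfrak g_-]\subset\C H$, and write $[x,y]=\langle x,y\rangle H$. Fix a point where $H\neq0$. If $x$ and $y$ both vanish at this point, so does $[x,y]$, and then $\langle x,y\rangle=0$. Hence the pairing has rank at most $2n$.

Let $V$ be the quotient of $\mathfrak g_+$ by the left kernel of the pairing. The corresponding quotient of $\mathfrak g_-$ is $V^*$. The operator $\ad_H$ is skew for the pairing, so it induces an operator $T$ on $V$. We call a pair $(V,T)$ that arises in this way \emph{realized}. A realized pair has $\dim V\le2n$, and its $T$-invariant subspaces are realized too.

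Differentiating \eqref{eq:XYH} in $u$ and applying $\ad_H$ gives:
\[
 [\ad_H^iX,\,(-\ad_H)^jY]=f^{(i+j)}(u)H .
\]
Fix $u$, and let $\mathfrak g_+$ and $\mathfrak g_-$ be spanned by the fields $\ad_H^iX$ and $\ad_H^jY$. For a polynomial $q$, the field $q(\ad_H)X$ lies in the left kernel exactly when $q(\mathrm d/\mathrm du)f=0$. So the span of $f,f',f'',\ldots$, with $T=\mathrm d/\mathrm du$, is a realized pair.

\smallskip\noindent\emph{Step 2: derived pairs.}
The $d$-fold brackets of elements of $\mathfrak g_+$, and those of $\mathfrak g_-$, again span spaces as in Step~1. Indeed, the Jacobi identity gives:
\[
 \bigl[\,[x_1,[x_2,\ldots,x_d]],\ [y_1,[y_2,\ldots,y_d]]\,\bigr]=\pi_d\,H,
\]
where $\pi_d$ is a universal polynomial in the numbers $\langle T^lx_i,y_j\rangle$, homogeneous of degree $d-1$ in $T$.

For any pair $(V,T)$, realized or not, this polynomial defines a bilinear form on $V^{\otimes d}\times V^{*\otimes d}$. Let $V_d$ be the quotient of $V^{\otimes d}$ by its left kernel, with $T$ acting as a derivation. If $(V,T)$ is realized, so is $V_d$. Consequently:
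\begin{equation}\label{eq:bounded}
 \dim V_d\le2n\qquad\text{for all }d .
\end{equation}
This is a bound on the ranks of matrices that depend polynomially on $T$. It therefore persists under conjugation, rescaling and limits of $T$.

\smallskip\noindent\emph{Step 3: a formula for $\pi_d$.}
Suppose first that $T$ has an eigenbasis $e_i$ with nonzero eigenvalues $t_i$. The matrix $a_{ij}=t_j$ is symmetrizable. Consider its contragredient Lie algebra, with generators $e_i,e_i^*$. Modulo the centre, all its simple coroots equal one element $H\ne0$, and $[H,e_i]=t_ie_i$, $[e_i,e_j^*]=\delta_{ij}H$. So $\pi_d$ can be computed in this algebra. By \cite[Thm.~2.2]{kacbook}, the algebra has an invariant symmetric form with:
\begin{equation}\label{eq:form}
 (e_i\,|\,e_j^*)=\delta_{ij}/t_i,\qquad \pi_d(x,y)=([H,x]\,|\,y).
\end{equation}

Now let $V=V'\oplus\C v$, with $V'$ invariant and $Tv=\beta v$. Let $v^*$ be the covector dual to $v$, and take $x\in V'$, $y\in V'^*$. Invariance of the form gives:
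\begin{equation}\label{eq:key}
 \beta\,\pi_{k+1}(\ad_x^kv,\ad_y^kv^*)=\bigl\langle(-\ad_y)^k\ad_H\ad_x^kv,\ v^*\bigr\rangle .
\end{equation}
The right-hand side is evaluated by the following rules. The derivation $-\ad_y$ annihilates $v$ and replaces each $x'\in V'$ by $\langle x',y\rangle H$. The derivation $\ad_H$ acts on each letter by $T$. Both sides of \eqref{eq:key} are polynomials in $T$, so the identity holds for all $T$ preserving the decomposition.

Suppose that $Tx=\alpha x$ and $\langle x,y\rangle=1$. Then $-\ad_y\ad_x^jv=j\bigl(\beta+\frac{j-1}2\alpha\bigr)\ad_x^{j-1}v$. Cancelling the factor $\beta$ in the polynomial identity \eqref{eq:key}, we obtain:
\begin{equation}\label{eq:string}
 \pi_{k+1}(\ad_x^kv,\ad_y^kv^*)=k!\,(k\alpha+\beta)\prod_{j=1}^{k-1}\Bigl(\beta+\frac{j\alpha}2\Bigr).
\end{equation}
For $k=2$ this equals $(2\alpha+\beta)(\alpha+2\beta)$.

\smallskip\noindent\emph{Step 4: two eigenvalues.}
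We claim that the eigenvalues of a realized two-dimensional pair satisfy:
\begin{equation}\label{eq:ratios}
 (\alpha+\beta)(2\alpha+\beta)(\alpha+2\beta)=0 .
\end{equation}
First, the pair $(\C^2,I)$ violates \eqref{eq:bounded}. Indeed, for this pair $V_{k+1}$ is a $GL_2$-module. By \eqref{eq:string} it contains the weight $(k,1)$, so its dimension is at least $k$.

Suppose that \eqref{eq:ratios} fails. If $\alpha=\beta$, then $I$ is a limit of rescaled conjugates of $T$, which is impossible. Otherwise put $\tau=(\alpha-\beta)/(\alpha+\beta)$, so that $\tau\ne\pm3$. By \eqref{eq:string}, $V_3$ is a realized two-dimensional pair with eigenvalues $2\alpha+\beta$ and $\alpha+2\beta$. Its parameter is $\tau/3$. We iterate this step.

If the parameter never equals $\pm3$, it tends to zero, and $I$ is again a limit of rescaled realized pairs. Otherwise the iteration passes through $\tau=\pm9$, where the eigenvalues are proportional to $5$ and $-4$. For that pair, \eqref{eq:string} with $k=3$ shows that $V_4$ has eigenvalues proportional to $11$ and $-7$. These give a realized pair with $\tau=9/2$, whose iterates never equal $\pm3$. This proves the claim.

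\smallskip\noindent\emph{Step 5: nilpotent pairs.}
Let $J_m$ denote the pair given by a nilpotent Jordan block of size $m$. We claim that $J_3$ is not realized.

First, $J_3\oplus J_1$ violates \eqref{eq:bounded}. To see this, use \eqref{eq:key} with $V'=J_3$, and put $m_j=\langle T^jx,y\rangle$. By the rules of Step~3, the right-hand side is a sum of monomials $\beta^am_{j_1}\cdots m_{j_k}$, with $a\ge1$, $a+\sum j_i=k+1$ and nonnegative coefficients. The monomial $\beta m_1^k$ occurs: at each stage, let both $\ad_H$ and $\ad_y$ act on the outermost letter. Now divide by $\beta$ and set $\beta=0$. Choose $x=e^{sT}x_0$ and $y=e^{tT^*}y_0$ with $\langle x,y\rangle=(s+t)^2$. Every remaining monomial is a nonnegative multiple of $(s+t)^k$. Hence $\pi_{k+1}=c\,(s+t)^k$ with $c>0$, and this kernel has rank $k+1$.

It remains to show that $V_3\cong J_3\oplus J_1$ when $V=J_3$. Let $\dim V=3$ and $\operatorname{tr}T=0$. The form $\pi_3$ factors through the cubic parts of the free Lie algebras on $V$ and $V^*$, since it does so for generic $T$. As an $SL(V)$-module, the cubic part for $V$ is $\mathfrak{sl}(V)$. The bracket $\ad_{e_i}^2e_l$ corresponds to a multiple of the matrix unit $E_{ij}$, where $\{i,j,l\}=\{1,2,3\}$.

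Using the invariant pairing, we view $\pi_3$ as an endomorphism $Q$ of $\mathfrak{sl}(V)$. For generic diagonal $T$, it preserves the weight spaces. By \eqref{eq:form} it vanishes on diagonal matrices. By \eqref{eq:string}, up to a constant factor, it multiplies $E_{ij}$ by:
\[
 -(2t_i+t_l)(t_i+2t_l)=(t_i-t_j)(t_i+2t_j).
\]
Let $a$ and $b$ denote left and right multiplication by $T$. By equivariance and density, $Q=(a-b)(a+2b)$ for every traceless $T$. Then $V_3$ is isomorphic to the image of $Q$, on which $T$ acts as $a-b$. Since $QI=0$, this image can be computed on $\mathfrak{gl}(V)$.

For $V=J_3$ we have $\mathfrak{gl}(V)\cong\C[a,b]/(a^3,b^3)$. The image is the ideal generated by $q=a^2+ab-2b^2$, which has the basis $q,\ a^2b,\ ab^2,\ a^2b^2$. The operator $(a-b)^3$ vanishes on it, whereas $(a-b)^2q=-3a^2b^2\ne0$. Hence $V_3\cong J_3\oplus J_1$, and the claim follows.

\smallskip\noindent\emph{Step 6: conclusion.}
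Let $V$ be the span of the derivatives of $f$. Any two eigenvalues of $T$, counted with multiplicity, occur in a two-dimensional invariant subspace, so they satisfy \eqref{eq:ratios}. If one eigenvalue is nonzero, then all are, and any two have ratio $-1$, $-2$ or $-\frac12$. Three numbers cannot have pairwise negative ratios, so $f$ is one of the exponential functions in \eqref{eq:list}. If all eigenvalues vanish, $f$ is a polynomial, and by Step~5 its degree is at most one.
\end{proof}

\begin{lemma}[Order zero]\label{lem:zero}
If $f$ is not of integrable type, a covering of order zero has local fibre coordinates $\mu$ that are first integrals.
\end{lemma}

\begin{proof}
By hypothesis and Lemma~\ref{lem:commutation}(b), all the fields $W_j$ and $\bW_k$ commute. By the Frobenius theorem we can choose $\mu$ so that $W_j=\partial_{u_j}$ for $j\ge1$ and $\bW_k=\partial_{\bar u_k}$ for $k\ge0$. Then $W_0=\partial_u+H$, where $H=C$ depends only on $(z,\bar z,\mu)$.

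The relations $\nabla W_j=-W_{j-1}$, Lemma~\ref{lem:commutation}(a) and their barred counterparts now say that:
\[
 A\cdot\partial_\mu=u_1H+A_0(z,\bar z,\mu)\cdot\partial_\mu,\qquad B=B(z,\bar z,u,\mu).
\]
Put $X=\partial_z+A_0\cdot\partial_\mu$ and $Y=\partial_{\bar z}+B\cdot\partial_\mu$. Then:
\[
 0=[D,\bD]=u_1\bigl(\partial_uY+[H,Y]\bigr)+[X,Y]-fH,
\]
which is \eqref{eq:XYH}. By Proposition~\ref{prop:algebra}, $H=0$. So $X$ and $Y$ are independent of $u$ and commute, and they have $N$ independent common first integrals.
\end{proof}

\subsection{Coverings of higher order}\label{sec:higher}

In this subsection, $f$ is not of integrable type.

\begin{lemma}[Kernel of $\bD$]\label{lem:kernel}
If $h$ is a function on a covering and $\bD h=0$, then $W_jh=\bW_jh=0$ for all $j\ge0$.
\end{lemma}

\begin{proof}
We have $\bW_jh=0$ for large $j$, and then for all $j$, because $\bW_{j-1}=[\bW_j,\bD]$. The same applies to each $h_i:=D^ih$.

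Suppose that $W_nh\ne0$, with $n$ maximal, and restrict to the set where it does not vanish. The identity $W_jD=DW_j+W_{j-1}$ gives $W_{n+i}h_i=W_nh$ and $W_jh_i=0$ for $j>n+i$. So for $n+i\ge n_0$, the function $h_i$ has a nonzero derivative in $u_{n+i}$ and depends on no higher $u_j$.

The fields $\bW_0$ and $\bD-\sum_{k\ge0}\bar u_{k+1}\bW_k$ annihilate all $h_i$. They project to the fields:
\[
 \partial_u\qquad\text{and}\qquad E:=\partial_{\bar z}+\sum_{j\ge1}D^{j-1}(f)\,\partial_{u_j}.
\]
Let $\xi$ belong to the Lie algebra that they generate, and put $M=\max(n,n_0)$. The equations $\xi h_i=0$ express all components $\xi(u_j)$, $j\ge M$, linearly through the components of $\xi$ along $\bar z,u,u_1,\ldots,u_{M-1},\mu$. Hence the Lie algebra generated by $\partial_u$ and $E$ has pointwise rank at most $M+N+1$ on an open set.

For $m$ large, the Frobenius theorem then gives a nonconstant function of $(\bar z,u,u_1,\ldots,u_m)$ annihilated by $\partial_u$ and $E$. By a theorem of Lie (Lemma~\ref{lem:lie}), $f'=\lambda f$ for some constant $\lambda$. This is a contradiction.
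\end{proof}

\begin{lemma}[Existence of a parallel field]\label{lem:parallel}
A covering that is not of order zero has, on some open set, a nowhere vanishing parallel field.
\end{lemma}

\begin{proof}
By symmetry, assume that some $\kappa_{jk}\neq0$, and choose $j+k$ maximal. By Lemma~\ref{lem:commutation}(c), the fields $\zeta_i:=\nabla^i\kappa_{jk}$ satisfy $\bn\zeta_i=0$. On some open set, $\zeta_0,\ldots,\zeta_{m-1}$ are pointwise independent and $\zeta_m=\sum_{i<m}b_i\zeta_i$, with $m\ge1$. Applying $\bn$ gives $\bD b_i=0$.

By Lemma~\ref{lem:kernel}, at most $N+2$ of the functions $z$ and $D^lb_i$, $l\ge0$, are functionally independent. Let $h$ be a maximal independent family among them that contains $z$. Near a generic point, the $b_i$ and $Dh$ are functions of $h$. So $D$ acts on functions of $h$ as a vector field on a finite-dimensional space, with $Dz=1$.

Every field $\zeta=\sum_{i<m}a_i(h)\zeta_i$ satisfies $\bn\zeta=0$. The equation $\nabla\zeta=0$ is a linear system of ODEs for the $a_i$ along this vector field, and it has a nonvanishing local solution.
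\end{proof}

A parallel field exhibits a covering as a conservation law over a covering of smaller dimension. The next two lemmas determine the conservation laws that can occur. In both, the forms may depend holomorphically on parameters $\nu$ with $\mathrm d\nu=0$, and ``constants'' are functions of $\nu$.

\begin{lemma}[Local conservation laws]\label{lem:local}
Every closed form $\omega$ whose coefficients depend only on the jet variables is locally equal to $\sum c_i\omega_i+\mathrm dG$, with constants $c_i$.
\end{lemma}

\begin{proof}
Consider the covering $\mathrm d\mu=\omega$, and write $C=\chi\,\partial_\mu$ and $\kappa_{jk}=q_{jk}\partial_\mu$. The coefficients do not depend on $\mu$ and are linear in $\omega$. In the first three steps we fix $\nu$.

\smallskip\noindent\emph{Step 1: polynomiality.}
Let $\mathcal P$ be the ring of polynomials in $u_1,u_2,\ldots$ with coefficients depending on $(z,\bar z)$. Let $\mathcal P'$ be the same ring with coefficients depending on $(z,\bar z,u)$. We claim that $\bD h\in\mathcal P'$ implies $h\in\mathcal P$, for any function $h$ of the jet variables.

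Such an $h$ depends on no $\bar u_k$, $k\ge0$, since the highest one would make $\bD h$ depend on $\bar u_{k+1}$. We use induction on the highest $u_n$, $n\ge1$, that occurs in $h$. On functions of this order, $\partial_{u_n}$ commutes with $\bD$. Hence $\bD\partial_{u_n}^dh=0$ for large $d$, and by Lemma~\ref{lem:kernel}, $h=\sum h_iu_n^i$ is a polynomial in $u_n$. Comparing coefficients gives $\bD h_i+(i+1)h_{i+1}D^{n-1}f\in\mathcal P'$. Descending in $i$ and using the induction hypothesis, we get $h_i\in\mathcal P$. This proves the claim.

By the claim, Lemma~\ref{lem:commutation}(c) and descending induction on $j+k$, all $q_{jk}$ lie in $\mathcal P$. Lemma~\ref{lem:commutation}(b) gives $\chi_{u_j}=q_{j0}$, and in particular $\chi_u=0$. Together with the barred statement and Lemma~\ref{lem:commutation}(d), this yields:
\begin{equation}\label{eq:chi}
 \chi=P+\bar P+h(z,\bar z),\qquad D\bD\chi=f'\chi,
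\end{equation}
where $P\in\mathcal P$ and $\bar P\in\bar{\mathcal P}$ have no constant terms.

\smallskip\noindent\emph{Step 2: $P$ is a multiple of $u_1$.}
Give $u_j$ the weight $j$ and $\bar u_j$ the weight $-j$, and let $P_l$ be the part of $P$ of weight $l$. On $\mathcal P'$, the operator $D^+:=D-\partial_z$ raises the weight by one, and it is injective in positive weights. On $\mathcal P$, the operator $D^-:=\bD-\partial_{\bar z}$ lowers the weight by one.

Let $m$ be the top weight of $P$. The part of \eqref{eq:chi} of weight $m+1$ gives $\partial_{\bar z}P_m=0$. Suppose that $m\ge2$. The function $\partial_{\bar z}\chi$ also satisfies \eqref{eq:chi}, with a smaller top weight. After replacing $\chi$ by a suitable $\bar z$-derivative, we may therefore assume that $m\ge2$ and that $\partial_{\bar z}P$ has weight at most one. The part of weight $m$ reads:
\[
 D^+\bigl(D^-P_m+\partial_{\bar z}P_{m-1}\bigr)=f'P_m .
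\]
If $m\ge3$, the second term vanishes. Fixing $z$, Theorem~\ref{thm:zs} gives $P_m=cu_1^m$. The coefficient of $u_2$ then gives $c=0$. If $m=2$, write $P_2=au_2+bu_1^2$ and $\partial_{\bar z}P_1=cu_1$. The coefficient of $u_2$ gives $2bf+c=0$, so $b=0$. The coefficient of $u_1^2$ gives $af''=0$, so $a=0$. Both cases are contradictions.

\smallskip\noindent\emph{Step 3: the remaining terms.}
We now have $\chi=b(z)u_1-\bar b(\bar z)\bar u_1+h$, and \eqref{eq:chi} reduces to:
\[
 (b'-\bar b')f+h_{z\bar z}=hf' .
\]
If $1,f,f'$ are linearly independent, then $h=0$. Otherwise $f'=\lambda f+\gamma$, with $\lambda\gamma\ne0$ because $f$ is not of integrable type. Then $\lambda h=b'-\bar b'$, so $\gamma h=h_{z\bar z}=0$. In both cases $h=0$, and $b'=\bar b'$ is constant. Hence:
\[
 \chi=c_1u_1-c_2\bar u_1+c_3(zu_1-\bar z\bar u_1),
\]
and the $c_i$ are holomorphic in $\nu$.

\smallskip\noindent\emph{Step 4: exactness.}
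By \eqref{eq:noether-fields}, after subtracting $\sum c_i\omega_i$ we have $C=0$, and so $\kappa_{j0}=0$ for all $j$. For $j,k\ge1$ we have $\nabla\kappa_{jk}=-\kappa_{j-1,k}-\kappa_{j,k-1}$. Descending induction on $j+k$ shows that all $\kappa_{jk}$ vanish, and likewise all $\bar\kappa_{jk}$.

By Lemma~\ref{lem:commutation}, the fields $D,\bD,W_j,\bW_j$ now span an involutive distribution of corank one. It is transverse to $\partial_\mu$ and invariant under it, and it contains all but finitely many coordinate fields. It therefore has a first integral of the form $\mu-G$, which means that $\omega=\mathrm dG$.
\end{proof}

\begin{lemma}[Conservation laws of the Noether covering]\label{lem:second}
Every closed form $\omega$ on the Noether covering is locally exact.
\end{lemma}

\begin{proof}
We first note that a function on the Noether covering annihilated by $\bD$ depends only on $z$ and $\nu$. Indeed, by Lemma~\ref{lem:kernel} it is annihilated by $\kappa_{10}$, $\bar\kappa_{10}$ and $\bn\bar\kappa_{10}$. By \eqref{eq:noether-fields} it is then independent of $\sigma$, and hence of all $u_j$, $\bar u_j$ and $\bar z$.

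Adjoin a variable $\mu$ with $\mathrm d\mu=\omega$, and let $q_{jk}$ be the $\partial_\mu$ component of $\kappa_{jk}$. It is linear in $\omega$, and replacing $\omega$ by the closed form $\partial_i\omega$ replaces $q_{jk}$ by $\partial_iq_{jk}$. Moreover, $\partial_i\omega=\mathrm dG_i$ holds exactly when the field $\Lambda_i=\partial_i+G_i\partial_\mu$ is parallel. The lemma follows from the next two claims by descending induction.

\smallskip\noindent\emph{Claim 1: all $\sigma$-derivatives of $\omega$ of sufficiently high order are exact.}
Let $n$ be the largest value of $j+k$ with $q_{jk}\ne0$. If $n\ge2$, Lemma~\ref{lem:commutation}(c) gives $\bD q_{jk}=0$ for $j+k=n$. These coefficients are then independent of $\sigma$, so each $\sigma$-derivative lowers $n$. After enough differentiations, $\kappa_{jk}=\bar\kappa_{jk}=0$ for $j+k\ge2$.

For such a form, $\bn\kappa_{10}=0$. By \eqref{eq:noether-fields}, $\nabla^2\kappa_{10}=c\,\partial_\mu$ with $\bD c=0$, so $c=c(z)$. Choose $c_0(z)$ with $c_0''=c$, and put $\kappa=\kappa_{10}-c_0\partial_\mu$. Then $\Lambda_3=\nabla\kappa$ and $\Lambda_1=\kappa-z\Lambda_3$ are parallel fields of the required form. The field $\Lambda_2$ is obtained from $\bar\kappa_{10}$ in the same way. So one more derivative makes the form exact.

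\smallskip\noindent\emph{Claim 2: if all $\partial_i\omega$ are exact, then so is $\omega$.}
The bracket $[\Lambda_i,\Lambda_j]=(\partial_iG_j-\partial_jG_i)\partial_\mu$ is parallel, so it equals $\gamma_{ij}\partial_\mu$ with constant $\gamma_{ij}$. A parallel field commutes with $\partial_{u_j}$ and $\partial_{\bar u_j}$ for large $j$, and hence with all $W_j$ and $\bW_j$. So $\Lambda=\Lambda_1+z\Lambda_3$ and $\bar\Lambda=\Lambda_2+\bar z\Lambda_3$ commute with the vertical fields $\kappa_{10}$ and $\bar\kappa_{10}$. By Lemma~\ref{lem:commutation}(b), these last two commute with each other.

The fields $\kappa_{10}-\Lambda$ and $\bar\kappa_{10}-\bar\Lambda$ are multiples of $\partial_\mu$ with coefficients independent of $\mu$. Therefore:
\[
 0=[\kappa_{10}-\Lambda,\ \bar\kappa_{10}-\bar\Lambda]=[\Lambda,\bar\Lambda]=(\gamma_{12}+\bar z\gamma_{13}+z\gamma_{32})\,\partial_\mu .
\]
Thus all $\gamma_{ij}$ vanish, and $G_i=\partial_iG$ for some $G$. The form $\omega-\mathrm dG$ does not depend on $\sigma$. By Lemma~\ref{lem:local} it is exact, since $\omega_i=\mathrm d\sigma_i$.
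\end{proof}

\subsection{Classification and rank}

\begin{theorem}[Classification of coverings]\label{thm:coverings}
Suppose that $R$ is not of integrable type, and consider any finite-dimensional covering of $\Delta u=R(u)$. Adjoin the Noether potentials $\sigma$. Then, near every point of an open dense set, there are $N$ first integrals $I$ with $\partial I/\partial\mu$ invertible. Equivalently, the general solution of \eqref{eq:covering} is a function of finitely many jet variables, of $\sigma_1,\sigma_2,\sigma_3$ and of $N$ constants.
\end{theorem}

\begin{proof}
It suffices to find the integrals on some open set, because the argument applies to the restriction of the covering to any open set. We use induction on $N$, the case $N=0$ being empty. For a covering of order zero, apply Lemma~\ref{lem:zero}.

Otherwise, choose fibre coordinates in which the parallel field of Lemma~\ref{lem:parallel} is $\partial_{\mu_N}$. Then $A$ and $B$ do not depend on $\mu_N$, so the first $N-1$ equations form a covering. By induction, after adjoining $\sigma$ we may replace $\mu_1,\ldots,\mu_{N-1}$ by first integrals $\nu$. The last equation becomes $\mathrm d\mu_N=\omega$, where $\omega$ is a closed form on the Noether covering with parameters $\nu$. By Lemma~\ref{lem:second}, $\omega=\mathrm dG$, and $\mu_N-G$ is the remaining first integral.
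\end{proof}

The consequence for the GR holds at every solution, and not only at generic ones.

\begin{theorem}[Rank of finite closures]\label{thm:rank}
Suppose that $R$ is not of integrable type. Let $\bd$ be smooth, and let $u\in C^\infty(\overline\Om)$ solve $\Delta u=R(u)$. Then, for every finite closure that applies to $u$, all test functions in \eqref{eq:linearization} satisfy:
\[
 \varphi\in\operatorname{span}_\C\{\,u_{x_1},\ u_{x_2},\ x_1u_{x_2}-x_2u_{x_1}\}.
\]
Consequently, the joint Jacobian of any family of finite closures, finite or infinite, has rank at most three at the traces of $u$.
\end{theorem}

\begin{proof}
By \eqref{eq:noether-fields}, the following identities hold on the Noether covering:
\[
 C=u_1\kappa_{10}-\bar u_1\bar\kappa_{10},\qquad \bn\kappa_{10}=\nabla\bar\kappa_{10}=0,\qquad \nabla\kappa_{10}=\bn\bar\kappa_{10}.
\]
Theorem~\ref{thm:coverings} gives a map $(\sigma,I)\mapsto\mu$ from the Noether covering with parameters onto an open subset of the given covering. By naturality, the identities hold on that subset. They are holomorphic, so they hold on the whole connected domain of the covering.

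For a parallel covector $p$, put $b=\langle p,\kappa_{10}\rangle$ and $\bar b=\langle p,\bar\kappa_{10}\rangle$. These functions on $\Om$ satisfy $b_{\bar z}=\bar b_z=0$ and $b_z=\bar b_{\bar z}$. Hence $b=c_1+c_3z$ and $\bar b=c_2+c_3\bar z$, and:
\[
 \varphi=c_1u_z-c_2u_{\bar z}+c_3(zu_z-\bar zu_{\bar z}).\qedhere
\]
\end{proof}

For $R(u)=u^3$, for example, a completion built from finite closures has a singular Jacobian as soon as four trace coefficients are unknown.

\section{Finite closures for the integrable reactions}\label{sec:constructions}

The classical test functions and Lax pairs show that the list \eqref{eq:list} is exact.

\begin{proposition}[Infinite rank]\label{prop:integrable}
If $R$ is of integrable type, there is a one-parameter family of finite closures that applies to every smooth solution and whose joint Jacobian there has infinite rank.
\end{proposition}

\begin{proof}
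By unique continuation, a solution of $\Delta\varphi=R'(u)\varphi$ is determined by its Cauchy data. So it suffices to show that the test functions span an infinite-dimensional space.

For $f=au+b$ and $k\ne0$, let $\varphi=e^{kz+a\bar z/k}$. The covering $\mathrm d\mu=\varphi u_1\dd z+k^{-1}\varphi f\dd\bar z$ has the test function $\varphi$.

In the other two cases we may assume $\lambda\ne0$. With $E_{ij}$ the matrix units, take respectively:
\begin{align*}
 H&=\tfrac\lambda2\operatorname{diag}(1,-1),& X&=E_{12}+E_{21},& Y&=\tfrac\lambda2\bigl(ae^{\lambda u}E_{21}-be^{-\lambda u}E_{12}\bigr),\\
 H&=\lambda\operatorname{diag}(1,0,-1),& X&=E_{12}+E_{23}+E_{31},& Y&=\lambda\bigl(ae^{\lambda u}(E_{21}+E_{32})-be^{-2\lambda u}E_{13}\bigr).
\end{align*}
These matrices satisfy \eqref{eq:XYH}. Hence:
\[
 \mathrm d\mu=\mu\bigl((kX+u_1H)\dd z+k^{-1}Y\dd\bar z\bigr),\qquad\mu_0=I,
\]
is a covering for every $k\neq0$. It is linear, so it applies to every smooth solution. Here $C=\mu H$, and the test functions are the entries of $\mu H\mu^{-1}$.

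The matrix $\mu^{-1}\partial_z^j(\mu H\mu^{-1})\mu$ is a polynomial in $k$ with leading term $k^j\ad_X^jH$. This term is nonzero, because $X$ is diagonalizable and does not commute with $H$. At any point of $\Om$, the functionals $\varphi\mapsto\partial_z^j\varphi$, $j\ge0$, are therefore linearly independent on the span of the test functions.
\end{proof}

\section{Conclusion}

In the plane, the GR of a semilinear elliptic equation with entire $R$ and $F$ can be closed without integrability. Under the size condition \eqref{eq:size}, the missing traces are determined by a computation on the boundary alone. What integrability provides is a closure with finitely many auxiliary variables. Such closures have infinite rank for the reactions in \eqref{eq:list}, and rank at most three for all others.

We have not treated evolution equations or higher dimensions, and the construction of Section~\ref{sec:closed} relies on the two complex characteristics of the planar Laplacian. The error analysis of a discretization of \eqref{eq:volterra}--\eqref{eq:rho} also remains to be done.

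\appendix
\section{Characteristic integrals}

For completeness, we prove the classical result used in Lemma~\ref{lem:kernel}.

\begin{lemma}[Lie \cite{lie}]\label{lem:lie}
Suppose that a nonconstant function of $(\bar z,u,u_1,\ldots,u_n)$ is annihilated by $\partial_u$ and by $E=\partial_{\bar z}+\sum_{j\ge1}D^{j-1}(f)\partial_{u_j}$. Then $f'=\lambda f$ for some constant $\lambda$.
\end{lemma}

\begin{proof}
Call a function annihilated by both fields an integral. Let $n\ge1$ be the least order of a nonconstant integral on any open set. The field $\partial_{u_n}$ acts on the local leaf space parametrized by the integrals of order at most $n$. By minimality, it annihilates no nonconstant function there. So this space is one-dimensional, and there is an integral $h$ with $h_{u_n}=1$. The integral $h_{\bar z}$ has lower order, so it is constant. If $n=1$, then $f=-h_{\bar z}$ is constant.

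Let $n\ge2$ and $y=h_{u_{n-1}}$. Then $y$ has order $m<n$, $y_u=y_{\bar z}=0$ and $Ey=-f'$. If $m=0$, then $f'=0$. Otherwise $y_{u_m}$ is an integral of lower order, so it is a constant $c\ne0$. If $m\ge2$, then $Ey_{u_{m-1}}=-cf'$. So $y_{u_{m-1}}-cy$ is an integral of lower order with $u_m$-derivative $-c^2\ne0$, which is impossible. Hence $y=cu_1+\mathrm{const}$, and $cf=-f'$.
\end{proof}

\end{document}
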